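# Counterfactual Regression without Pseudo-Outcomes: Minimax Series Estimation of General Nonlinear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterfactual regression is a functional of the conditional law of the observed data, viewed as a function of covariates. The Forster–Warmuth (FW) learner estimates it with any $J$ basis functions, provided that a pseudo-outcome with small bias is available. We remove this proviso and determine the minimax risk. We consider bounded real functionals on dominated models and black-box nuisance estimates of given accuracy, and take the worst case over covariate distributions. Suppose that the model and the measure of nuisance error are convex, and that the functional is continuous along line segments. Then for every basis of size $J\ge2$ the risk is, up to universal constants, a sum of two terms. The first is a two-point Hellinger modulus at sample size $n/J$. The second measures the largest Simpson's paradox that the nuisance and approximation errors allow. No differentiability is needed and no logarithm is lost. Without convexity or continuity, a related modulus gives the risk within a logarithmic factor. The general estimator comes from a minimax theorem and is not claimed to be computable. For smooth functionals on a finite sample space, the risk is attained by a plug-in or an iterated FW-Learner. We also obtain sharp rates for conditional median effects, including from current status data.

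*Keywords:* Series regression, Forster–Warmuth estimator, Structure-agnostic estimation, Collapsibility

## 1 Introduction

### 1.1 Nonparametric regression

Series estimation approximates a regression function by a linear combination of $J$ basis functions. Guarantees for least squares require conditions linking the basis to the covariate distribution (Belloni et al., 2015). The estimator of Forster and Warmuth (2002, Theorem 6.2) needs none. If $m^\star(x)=\mathbb E[Y\mid X=x]$ and $\mathbb E[Y^2\mid X]\le\sigma^2$, it satisfies

$$\mathbb E\{\widehat m(X)-m^\star(X)\}^2\le \frac{2\sigma^2J}{n}+\inf_{f}\mathbb E\{m^\star(X)-f(X)\}^2,\tag{1}$$

where $f$ ranges over the span of the basis. The first term is the order of the risk of a histogram with $J$ cells. For conditional means, then, an arbitrary basis is no harder than $J$ unrelated problems with $n/J$ observations each.

### 1.2 Counterfactual regression

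In missing data and causal inference the target is $m^\star(x)=\theta(P_x)$, where $P_x$ is the law of the observed data given $X=x$ and $\theta$ is usually nonlinear. Yang, Kuchibhotla and Tchetgen Tchetgen (2023) proposed a unified approach. They build a pseudo-outcome from an influence function of the corresponding marginal parameter and regress it on the basis with the FW-Learner. This yields (1) with an additional bias term. Kennedy (2023) and Foster and Syrgkanis (2023) give related upper bounds.

That theory does not say whether the bias is necessary, and it is silent when no influence function exists. The underlying question is how well a general counterfactual regression can be learned from a given basis and given nuisance estimates.

The main contribution of this paper is an answer to that question. For bounded functionals, under convexity and continuity along segments, Theorem 1 shows that the distribution-free minimax risk is of order

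$$V(J/n)+B(a)$$

for every basis, where $a$ is the approximation error. The term $V$ measures the difficulty of telling two conditional laws apart. The term $B$ measures how much $\theta$ can change when conditional laws are pooled. Neither involves the basis or the covariates. Theorem 2 covers arbitrary dominated models up to a logarithm. It implies that an oracle inequality for one basis with two elements gives an oracle inequality for every basis.

Moduli of continuity go back to Donoho and Liu (1991), who showed that they determine the rate for linear functionals on convex models; see also Polyanskiy and Wu (2019). Juditsky and Nemirovski (2020) treat functionals whose sublevel and superlevel sets are finite unions of convex sets. These works estimate one number from identically distributed data. With an arbitrary basis every observation has its own value of $\theta$, and the problem cannot be split into cells.

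Our treatment of nuisance estimates follows the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023). In that framework Jin and Syrgkanis (2025) prove that first-order debiasing is optimal for a large class of marginal parameters. Gu et al. (2026) and Hu and Simchi-Levi (2026) study the partially linear model when the black-box function classes are also available. Kennedy et al. (2024) and Liu and Neykov (2026) give minimax rates for the conditional average treatment effect (CATE) under Hölder assumptions on the nuisance functions, which we do not make. We know of no earlier characterization for general conditional functionals and arbitrary bases.

### 1.3 Organization and notation

**Organization.** Section 2 states the problem and the general results. Section 3 treats smooth functionals, and Section 4 treats median effects. Section 5 discusses limitations. The proofs are in the supplement.

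**Notation.** We write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and $I(\cdot\,;\cdot)$ for mutual information. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ are universal unless stated otherwise. A *mixture* $\alpha$ is a finitely supported probability measure on a set of laws, and $\bar\alpha=\int P\,d\alpha(P)$ is the pooled law.

## 2 The Minimax Risk of Counterfactual Regression

### 2.1 Setting

We observe $n$ independent copies of $(X,O)$, with values in standard Borel spaces. The law of $X$ is dominated by a nonatomic $\sigma$-finite measure $\mu$, with no bound on its density. The conditional law $P_x$ of $O$ belongs to a set $\mathcal P$ dominated by a $\sigma$-finite measure $\nu$. The target is $m^\star(x)=\theta(P_x)$ for a known functional $\theta:\mathcal P\to[-1,1]$. A basis $\Psi_J=(\phi_1,\dots,\phi_J)$ consists of measurable functions that are linearly independent modulo $\mu$-null sets.

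The nuisance estimates come from a separate sample and are treated as fixed. We summarize them by a *pilot* $x\mapsto Q_x\in\mathcal P$. Their accuracy is expressed as

$$\mathbb E\,\rho(Q_X,P_X)\le1,\tag{2}$$

for a known function $\rho:\mathcal P\times\mathcal P\to[0,\infty]$ with $\rho(Q,Q)=0$. Let $\mathcal P_Q=\{P:\rho(Q,P)<\infty\}$. Taking $\rho\equiv0$ means that there is no nuisance information. Infinite values encode sup-norm bounds or a known propensity score. We consider only laws and pilots for which the conditional densities, $\theta(P_x)$, $\theta(Q_x)$ and $\rho(Q_x,P_x)$ are measurable.

For $a>0$, let $\mathcal M(a)$ consist of the laws that satisfy (2) and

$$\inf_{f\in\operatorname{span}\Psi_J}\mathbb E\{m^\star(X)-f(X)\}^2\le a^2.$$

With $X$ a new covariate, the minimax risk is

$$R_n(\Psi_J,a)=\sup_{\text{pilots}}\ \inf_{\widehat m}\ \sup_{\mathcal M(a)}\ \mathbb E\{\widehat m(X)-m^\star(X)\}^2.$$

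The estimator may use the pilot, $\rho$ and $a$, and need not lie in the span.

**Assumption 1.** For every $Q$, the set $\mathcal P_Q$ is convex, $\rho(Q,\cdot)$ is convex on it, and $\theta$ is continuous along each line segment in it.

For example, let $Y$ be missing at random, with response probability $\pi$ and complete-case mean $\eta$. The function

$$\rho=|\pi-\widehat\pi|^4/\delta_1^4+\pi|\eta-\widehat\eta|^4/\delta_2^4$$

is convex in $P$. Condition (2) then expresses $L_4$ error bounds of the kind used by Yang et al. (2023).

### 2.2 Sampling error and Simpson's paradox

For a fixed $Q$, write $\rho(P)=\rho(Q,P)$ and $\bar\rho(\alpha)=\int\rho\,d\alpha$. Under Assumption 1 define

$$V(\varepsilon)=\sup_{Q,P,P'}\frac{\{\theta(P)-\theta(P')\}^2}{1+H^2(P,P')/\varepsilon+\rho(P)+\rho(P')},$$

$$B(a)=\sup_{Q,\alpha}\frac{\int\{\theta(P)-\theta(\bar\alpha)\}^2\,d\alpha(P)}{1+\operatorname{Var}_\alpha(\theta)/a^2+\bar\rho(\alpha)}.$$

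Here $P,P'$ range over $\mathcal P_Q$, and $\alpha$ over mixtures on $\mathcal P_Q$.

**Theorem 1.** *Suppose that Assumption 1 holds. For all $n\ge1$, $J\ge2$, $a>0$ and every basis $\Psi_J$,*

$$c\,\{V(J/n)+B(a)\}\ \le\ R_n(\Psi_J,a)\ \le\ C\,\{V(J/n)+B(a)\}.$$

The proof is in Section S.3. For the histogram basis on $[0,1]$ with equal cells, the lower bound uses only covariate densities bounded by 2.

To interpret $B$, consider subpopulations that have nearly the same value of $\theta$ and are all compatible with the nuisance estimates. If they are interleaved finely in the covariate space, the data cannot distinguish them from one population with law $\bar\alpha$. Yet $\theta(\bar\alpha)$ may differ from their common value. This is confounding or noncollapsibility (Greenland, Robins and Pearl, 1999), and it quantifies the failure of the convex level set property studied in forecasting (Gneiting, 2011). Theorem 1 says that this phenomenon and two-point testing are the only obstacles.

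Some models, such as those defined by the existence of bridge functions, are not convex. For mixtures $\alpha,\alpha'$ on $\mathcal P_Q$, put $\Delta(\alpha,\alpha')=\iint\{\theta(P)-\theta(P')\}^2d\alpha\,d\alpha'$ and

$$\Omega(\varepsilon,a)=\sup_{Q,\alpha,\alpha'}\frac{\Delta(\alpha,\alpha')}{1+H^2(\bar\alpha,\bar\alpha')/\varepsilon+\{\operatorname{Var}_\alpha(\theta)+\operatorname{Var}_{\alpha'}(\theta)\}/a^2+\bar\rho(\alpha)+\bar\rho(\alpha')}.$$

**Theorem 2.** *Without Assumption 1, for all $n\ge1$, $J\ge2$, $a>0$ and every basis, $\Omega=\Omega(J/n,a)$ satisfies*

$$\Omega/96\ \le\ R_n(\Psi_J,a)\ \le\ C\,\Omega\log(2+\Omega/a^2).$$

**Corollary 1.** *Assumption 1 is not required. Suppose that for one basis $\Psi_2$ and some $K\ge1$, $\beta\ge0$, we have $R_n(\Psi_2,a)\le K(1/n+a^2+\beta^2)$ for all $n$ and $a$. Then for every basis with $J\ge2$, and all $n$ and $a$,*

$$R_n(\Psi_J,a)\le CK\log(2+K)\,(J/n+a^2+\beta^2).$$

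Both results are proved in Section S.3. Yang et al. (2023) pass from a marginal parameter to a regression through an influence function. Corollary 1 shows that the passage is possible whatever method solves the low-dimensional problem.

### 2.3 An oracle inequality without pseudo-outcomes

The upper bounds follow from an analogue of (1). Fix $\lambda\ge0$ and $M\ge1$, and for each $x$ a set $\mathcal P_x\subset\mathcal P$ and a function $b_x:\mathcal P_x\to[0,\infty)$.

**(S1)** For all $x$, all mixtures $\alpha,\alpha'$ on $\mathcal P_x$ and all real $t<t'$,

$$(t'-t)^2\le\lambda H^2(\bar\alpha,\bar\alpha')+\int\{M(\theta-t)_+^2+b_x\}\,d\alpha+\int\{M(t'-\theta)_+^2+b_x\}\,d\alpha'.$$

**(S2)** The same inequality holds with $(\theta-t)^2$ and $(t'-\theta)^2$ in place of the squared positive parts.

Clearly (S1) implies (S2).

**Theorem 3.** *Under (S1), for every basis there is an estimator such that, for every law with $X$ dominated by $\mu$ and $P_X\in\mathcal P_X$ almost surely,*

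$$\mathbb E\{\widehat m(X)-m^\star(X)\}^2\le C\Big[\frac{\lambda J}{n}+M\inf_{f\in\operatorname{span}\Psi_J}\mathbb E\{m^\star(X)-f(X)\}^2+\mathbb E\,b_X(P_X)\Big].$$

*Under (S2), the same holds with $\lambda\log(2M)$ in place of $\lambda$.*

Here $P_X$ denotes $P_x$ evaluated at $x=X$, and $b_X(P_X)$ is assumed measurable. See Section S.1 for the proof.

**Remark 2.1.** Suppose that a pseudo-outcome $\xi(O)$ has $\mathbb E_P\xi^2\le\sigma^2$ and bias $\beta(P)=\mathbb E_P\xi-\theta(P)$. Then $|\mathbb E_{\bar\alpha}\xi-\mathbb E_{\bar\alpha'}\xi|\le2\sigma H(\bar\alpha,\bar\alpha')$, so (S1) holds with $\lambda=20\sigma^2$, $M=5$ and $b_x=5\beta^2$. For bounded targets, Theorem 3 therefore recovers the order of the bound in Corollary 1 of Yang et al. (2023). ◇

**Remark 2.2.** The difficulty is that $M$ can be arbitrarily large, as it is in Section 4. The classical method of testing between the points of a net (Le Cam, 1973; Birgé, 1983) then needs a fine net and pays $\log M$. We instead bound posterior variance by information gain, in the spirit of Yang and Barron (1999) and Russo and Van Roy (2016), and chain the information over scales, as do Asadi, Abbe and Verdú (2018). The new step is Lemma S.1. It simulates compactly supported weights by Gaussian noise at many scales, which removes $M$ from the first term. ◇

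## 3 Smooth Counterfactual Regressions

Suppose that $O$ takes finitely many values, while $X$ remains arbitrary. This setting includes binary-outcome versions of the CATE, the odds ratio and the instrumental variable estimands of Yang et al. (2023). It also includes discrete proxy and shadow variable models in which the identifying matrices are invertible.

**Assumption 2.** The set $\mathcal P$ is a compact convex set of strictly positive probability vectors with more than one element. On a neighborhood of $\mathcal P$ in its affine hull, $\theta$ is twice continuously differentiable, and $\nabla\theta\ne0$ on $\mathcal P$. Finally, $\rho(Q,P)=\|P-Q\|^4/\delta^4$ for some $0<\delta\le1$.

Derivatives are taken within the affine hull. Call $\theta$ *flat* if $v^\top\nabla^2\theta(P)v=0$ whenever $P\in\mathcal P$ and $v^\top\nabla\theta(P)=0$. Otherwise call it *curved*.

**Corollary 2.** *Under Assumption 2, for $J\ge2$, $a>0$ and every basis,*

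$$R_n(\Psi_J,a)\asymp\min\{\delta^2,\ J/n+a^2\}+\delta^4\,\mathbf 1\{\theta\text{ is curved}\},$$

*with constants depending only on $(\mathcal P,\theta)$.*

In every curved problem, second-order bias is thus unavoidable. When $\delta^2\ge J/n+a^2$, the oracle rate is attainable exactly when $\delta^4\lesssim J/n+a^2$. The CATE with unknown propensity score is curved, since its level sets are the quadrics $\operatorname{Cov}(A,Y-tA)=0$. So is the log odds ratio, even in a randomized trial.

The log relative risk in a randomized trial is flat, as is the Wald ratio when the instrument probability is known. These functionals are not affine, whereas the mean of a pseudo-outcome is affine in $P$. Every pseudo-outcome therefore has worst-case bias of order at least $\delta^2$, although the minimax risk has no corresponding term. The gap can be closed by letting the pseudo-outcome depend on a current estimate $t$ of the target.

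**Proposition 1.** *Let $\mathcal T\subset[-1,1]$ be a closed interval containing the range of $\theta$. Suppose that jointly measurable pseudo-outcomes $\xi_t(X,O)$, $t\in\mathcal T$, satisfy, for some $0<\gamma<1$,*

$$\mathbb E[\xi_t^2\mid X]\le\sigma^2,\qquad |\mathbb E[\xi_t\mid X]-m^\star(X)|\le\gamma|t-m^\star(X)|+\beta(X).$$

*Then, for laws with approximation error at most $a$, running the FW-Learner successively on $O_\gamma(\log n)$ disjoint subsamples gives risk at most $C_\gamma\{(\sigma^2+1)J/n+a^2+\mathbb E\beta^2(X)\}$. Under Assumption 2, either this estimator or the plug-in $\theta(Q_x)$ attains the rate in Corollary 2.*

The proofs are in Section S.4.

## 4 Conditional Median Effects

We now turn to a problem that is not smooth. Given $X=x$, let $A$ be a binary treatment with $1/4\le P(A=1)\le3/4$. In each arm, let $Y\in[0,1]$ have a density that is at least $1/2$, with no upper bound or smoothness imposed. Let $q_0,q_1$ be the medians in the two arms and let $\theta=q_1-q_0$. Under unconfoundedness this is the conditional median effect.

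The only nuisance information is an estimate of the control median with sup-norm error $\delta$. That is, $\rho(Q,P)=0$ if $|q_0(P)-q_0(Q)|\le\delta$, and $\rho(Q,P)=\infty$ otherwise. With *complete data* we observe $O=(A,Y)$. With *current status data* we observe $O=(A,T,\mathbf 1\{Y\le T\})$, where the monitoring time $T$ is independent and uniform on $[0,1]$.

**Corollary 3.** *For $2\le J\le n$, $0<a\le1$, $0\le\delta\le1/8$ and every basis,*

$$R_n(\Psi_J,a)\asymp\begin{cases}J/n+a^{4/3}+\delta^2&\text{with complete data,}\\[2pt] (J/n)^{2/3}+a^{4/3}+\delta^2&\text{with current status data.}\end{cases}$$

See Section S.5 for the proof. The exponent $4/3$ shows that no bound of the form (1) holds here, whatever constant multiplies the approximation error. This is a case where the logarithm in Theorem 2 can be unbounded and Theorem 1 is needed.

Series quantile regression is usually analyzed under conditions on the design and on the smoothness of the density (Belloni et al., 2019). For the related binary choice model, Mukherjee, Banerjee and Ritov (2021) obtain a cube-root rate up to a logarithm. They remove the logarithm under further conditions on the covariates and on the curvature of the score. Corollary 3 has no logarithm and no such conditions.

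## 5 Discussion

In convex models, and for bounded functionals continuous along segments, we have reduced the minimax risk of series counterfactual regression to two calculations about the law of a single observation. In other dominated models the reduction holds up to a logarithm. Pseudo-outcomes provide one way to verify the required inequality, but the inequality can hold when no useful pseudo-outcome exists.

The results have several limitations. The estimator in Theorem 3 is shown to exist, and we give an efficient construction only in the setting of Proposition 1. The estimators in Theorems 1 and 2 use $a$ and $\rho$. The lower bounds are worst-case statements, so particular designs or smooth nuisance functions can permit faster rates. Adaptation, vector-valued targets and efficient algorithms for irregular functionals are natural next questions.

## References

Asadi, A. R., Abbe, E. and Verdú, S. (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS* 31.

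Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Fernández-Val, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* 213.

Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series. *J. Econometrics* 186.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.

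Gneiting, T. (2011). Making and evaluating point forecasts. *J. Amer. Statist. Assoc.* 106.

Greenland, S., Robins, J. M. and Pearl, J. (1999). Confounding and collapsibility in causal inference. *Statist. Sci.* 14.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hu, H. and Simchi-Levi, D. (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Juditsky, A. and Nemirovski, A. (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Inf. Inference* 9.

Kennedy, E. H. (2023). Towards optimal doubly robust estimation of heterogeneous causal effects. *Electron. J. Stat.* 17.

Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

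Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* 49.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* 17.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Yang, Y., Kuchibhotla, A. K. and Tchetgen Tchetgen, E. J. (2023). Forster–Warmuth counterfactual regression: a unified learning approach. arXiv:2307.16798.

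---

# Supplement

## S.1 Proof of Theorem 3

Set $\kappa=1$ under (S1), and $\kappa=M$ if only (S2) is assumed. We use Pinsker's inequality and the bounds $H^2\le\mathrm{KL}$ and $H^2\le\chi^2$.

**Lemma S.1.** *Fix $x$. Let $(P,f)$ be a random element of $\mathcal P_x\times\mathbb R$ with finitely many values, and let $O$ have law $P$ given $(P,f)$. Let $Z$ be an independent standard normal variable and $\sigma>0$. Put*

$$Y_L=f+2^{-L}\sigma Z,\qquad I_L=I(Y_L;O),\qquad \mathcal I=\sum_{L\ge0}2^{-L}I_L,$$

*and $\ell=M\{\theta(P)-f\}^2+b_x(P)$. Then, for a universal constant $C_0\ge1$,*

$$\operatorname{Var}(f)\le C_0(\lambda\mathcal I+\kappa\sigma^2+\mathbb E\ell).$$

*Proof.* Let $\bar P$ be the marginal law of $O$.

Suppose first that (S2) holds. Let $\alpha_y$ be the law of $P$ given $Y_0=y$. Then $\bar\alpha_y$ is the law of $O$ given $Y_0=y$, so $\mathbb EH^2(\bar\alpha_{Y_0},\bar P)\le I_0$. Apply (S2) to $(\alpha_y,y)$ and $(\alpha_{y'},y')$, and average over two independent copies of $Y_0$. This gives

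$$2\operatorname{Var}(Y_0)\le4\lambda I_0+2\mathbb E\ell+2M\sigma^2,$$

which proves the claim with $\kappa=M$. From now on assume (S1).

*Step 1: replacing $f$ by its noisy versions.* Let $w$ be a bounded $C^2$ function with bounded second derivative. Write

$$q=\mathbb E[w(f)\mid O],\quad p=\mathbb Ew(f),\quad \tilde q=\mathbb E[w(Y_0)\mid O],\quad \tilde p=\mathbb Ew(Y_0).$$

We claim that

$$q-p=\tilde q-\tilde p+e,\qquad \|e\|_2\le\sigma^2\|w''\|_\infty\sqrt{2\mathcal I}.\tag{E.1}$$

Let $K_Lg(y)=\mathbb Eg(y+2^{-L}\sigma Z)$. Define $g_0=w$ and $g_{L+1}=g_L-K_Lg_L$. Then $\|g_L''\|_\infty\le2^L\|w''\|_\infty$, and Taylor's formula gives

$$\|g_{L+1}\|_\infty\le\tfrac12\,4^{-L}\sigma^2\|g_L''\|_\infty\le2^{-L-1}\sigma^2\|w''\|_\infty.$$

Hence $w=\sum_{L\ge0}K_Lg_L$ uniformly, and

$$q-p=\sum_{L\ge0}\big\{\mathbb E[g_L(Y_L)\mid O]-\mathbb Eg_L(Y_L)\big\}.$$

The term $L=0$ is $\tilde q-\tilde p$. By Pinsker's inequality, the $L$th term has $L_2$ norm at most $\|g_L\|_\infty\sqrt{2I_L}$. Summing over $L\ge1$ with the Cauchy–Schwarz inequality proves (E.1).

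*Step 2: weights.* Let $m_0$ be a median of $f$, and write $u=(y-m_0)/\sigma$. Fix a smooth nondecreasing function $S$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Define

$$w_*(y)=1-S(u),\qquad w_k(y)=S(2^{-k}u)-S(2^{-k-1}u),\quad k\ge2.$$

The function $w_k$ is nonnegative, vanishes unless $2^k\le u\le2^{k+2}$, and has $\sigma^2\|w_k''\|_\infty\lesssim4^{-k}$. Also $\sum_kw_k=S(u/4)\le1$, with equality when $u\ge8$. Consequently,

$$\sum_k4^kw_k\le u_+^2\le64+16\sum_k4^kw_k.\tag{E.2}$$

Attach the subscripts $*$ and $k$ to the quantities in Step 1. When $p_k>0$, let $\alpha_k$ be the law of $P$ reweighted by $w_k(f)/p_k$, and define $\alpha_*$ in the same way. The pooled law $\bar\alpha_k$ has density $q_k/p_k$ with respect to $\bar P$.

We have $p_*\ge1/2$ and $\|\tilde q_*-\tilde p_*\|_2\le\sqrt{2I_0}$. By (E.1),

$$H^2(\bar\alpha_*,\bar P)\le\|q_*-p_*\|_2^2/p_*^2\lesssim\mathcal I.$$

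Apply (S1) to $\alpha_*$ and $\alpha_k$, with $t=m_0+2\sigma$ and $t'=m_0+2^k\sigma$. Where $w_*(f)>0$ we have $f\le t$, and where $w_k(f)>0$ we have $f\ge t'$. In both cases the relevant positive part is at most $|\theta(P)-f|$. Multiplying by $p_k$ and using the triangle inequality for $H$ through $\bar P$, we get

$$4^k\sigma^2p_k\lesssim p_k(\lambda\mathcal I+\mathbb E\ell)+\mathbb E[w_k(f)\ell]+\lambda\,\mathbb E(\sqrt{q_k}-\sqrt{p_k})^2.\tag{E.3}$$

*Step 3: summing over scales.* Call $k$ *good* if $p_k\ge\max(\tilde p_k/32,\,8^{-k})$. Let $d_k=|\sqrt{\tilde q_k}-\sqrt{\tilde p_k}|$. By (E.1),

$$|q_k-p_k|\le d_k^2+2d_k\sqrt{\tilde p_k}+|e_k|.$$

We also have $(\sqrt q-\sqrt p)^2\le\min\{|q-p|,(q-p)^2/p\}$. Use the first bound when $d_k^2$ exceeds $2d_k\sqrt{\tilde p_k}+|e_k|$, and the second otherwise. For good $k$ this gives

$$\mathbb E(\sqrt{q_k}-\sqrt{p_k})^2\lesssim\mathbb Ed_k^2+8^k\|e_k\|_2^2\lesssim\mathbb Ed_k^2+2^{-k}\mathcal I.$$

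Since $\sum_kw_k\le1$, the sum $\sum_kd_k^2$ is at most the squared Hellinger distance between the conditional law of $Y_0$ given $O$ and its marginal law. Thus $\sum_k\mathbb Ed_k^2\le I_0$. Summing (E.3) yields

$$\sigma^2\sum_{k\text{ good}}4^kp_k\lesssim\lambda\mathcal I+\mathbb E\ell.$$

For the other indices, the first inequality in (E.2) gives

$$\sigma^2\sum_{k\text{ not good}}4^kp_k\le\tfrac1{32}\mathbb E(Y_0-m_0)_+^2+\sigma^2.$$

The second inequality in (E.2) now gives

$$\mathbb E(f-m_0)_+^2\le\tfrac12\mathbb E(Y_0-m_0)_+^2+C(\lambda\mathcal I+\sigma^2+\mathbb E\ell).$$

Condition (S1) is invariant under $\theta\mapsto-\theta$, so the same bound holds for the negative parts. Add the two bounds, use $\mathbb E(Y_0-m_0)^2=\mathbb E(f-m_0)^2+\sigma^2$, and rearrange. ∎

**Lemma S.2.** *Let $N=n+1$ and fix $x_1,\dots,x_N$. Let $(f,P_1,\dots,P_N)$ take finitely many values, with $P_i\in\mathcal P_{x_i}$ and with $f$ in a fixed subspace of $\mathbb R^N$ of dimension at most $J$. Given this element, let $O_i\sim P_i$ be independent. Let $\pi$ be an independent uniform permutation. For $0\le k\le n$, put*

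$$\mathcal F_k=\sigma(\pi,O_{\pi(1)},\dots,O_{\pi(k)}),\qquad v_k=\mathbb E\operatorname{Var}(f_{\pi(k+1)}\mid\mathcal F_k).$$

*Let $\ell_i=M\{\theta(P_i)-f_i\}^2+b_{x_i}(P_i)$ and $\bar\ell=N^{-1}\sum_i\mathbb E\ell_i$. Then*

$$v_n\lesssim\lambda J\log(2\kappa)/N+\bar\ell.$$

*Proof.* By symmetry $v_k=\mathbb E\operatorname{Var}(f_{\pi(N)}\mid\mathcal F_k)$, so $v_k$ is nonincreasing. For $0\le l<n$ we have

$$\mathbb E\|f-\mathbb E[f\mid\mathcal F_{l+1}]\|^2\le Nv_l.\tag{E.4}$$

Indeed, each unobserved coordinate contributes $v_{l+1}\le v_l$. By symmetry, each observed coordinate contributes $\mathbb E\operatorname{Var}(f_{\pi(l+1)}\mid\mathcal F_{l+1})\le v_l$.

Fix $0\le l<k\le n$ with $v_l>0$. Let $\Pi$ be the orthogonal projection onto the subspace, and let $\mathbf Z$ be an independent standard normal vector. Put

$$G_L=f+2^{-L}s\,\Pi\mathbf Z,\qquad s^2=\frac{Nv_l}{4C_0\kappa J}.$$

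The noise in coordinate $i$ of $G_L$ has variance $4^{-L}\sigma_i^2$, where $\sigma_i^2=s^2\Pi_{ii}$. The average of the $\sigma_i^2$ is at most $s^2J/N$.

For $l<j\le k$, apply Lemma S.1 conditionally on $\mathcal F_j$, at the unobserved coordinate $i=\pi(j+1)$. If $\sigma_i=0$ then $f_i=0$ and the bound is trivial. Taking expectations and using the data processing inequality gives

$$v_j\le C_0\lambda\sum_{L\ge0}2^{-L}I(G_L;O_{\pi(j+1)}\mid\mathcal F_j)+v_l/4+C_0\bar\ell.\tag{E.5}$$

Given $f$, the vector $G_L$ is independent of the observations and of $\pi$. The chain rule, the capacity bound for a $J$-dimensional Gaussian channel, Jensen's inequality and (E.4) therefore give

$$\sum_{j=l+1}^kI(G_L;O_{\pi(j+1)}\mid\mathcal F_j)\le I(G_L;f\mid\mathcal F_{l+1})\le\frac J2\log\Big(1+\frac{4^LNv_l}{s^2J}\Big).$$

The right side equals $(J/2)\log(1+4^{L+1}C_0\kappa)$. Averaging (E.5) over $j$ and using monotonicity, we obtain

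$$v_k\le\frac{v_l}4+\frac{C\lambda J\log(2\kappa)}{k-l}+C_0\bar\ell.\tag{E.6}$$

This also holds when $v_l=0$.

To start the recursion, apply (S2) to the point masses at two independent copies of $P_i$, with $t,t'$ the corresponding copies of $f_i$. Since $H^2\le2$, this gives $v_0\le\lambda+\bar\ell$. Now take $l=\lfloor k/2\rfloor$ in (E.6), so that $l+1\ge(k+1)/2$ and $k-l\ge(k+1)/3$. For a large universal $C'$, induction gives

$$v_k\le C'\lambda J\log(2\kappa)/(k+1)+C'\bar\ell.\qquad∎$$

*Proof of Theorem 3.* Let a parameter $\vartheta$ consist of an admissible law and a function $f\in\operatorname{span}\Psi_J$ for which

$$U(\vartheta)=\lambda J\log(2\kappa)/n+M\,\mathbb E\{m^\star(X)-f(X)\}^2+\mathbb Eb_X(P_X)$$

is finite. Consider a finitely supported prior on such parameters.

The $n$ training covariates and the test covariate may be generated by drawing $x_1,\dots,x_N$ and then ordering them by an independent uniform permutation. Conditionally on $x_1,\dots,x_N$, we are in the setting of Lemma S.2, with $f_i=f(x_i)$. Hence the posterior mean of $f(X)$ estimates $f(X)$ with Bayes risk at most a constant times the prior mean of $U$. Since $M\ge1$, it also estimates $m^\star(X)$ with Bayes risk at most the prior mean of $CU$. Clipping it to $[-1,1]$ does not increase this risk.

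Estimators with values in $[-1,1]$ form the unit ball of $L_\infty\{(\mu\times\nu)^n\times\mu\}$, which is convex and weak-* compact. For each $\vartheta$, the risk is convex and weak-* lower semicontinuous on this ball.

Fan's (1953) minimax theorem states that $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in a variable from a compact convex set, and affine in a variable from a convex set. Apply it to the prior mean of the risk minus $CU$. It gives one estimator with risk at most $CU(\vartheta)$ for every $\vartheta$. Taking the infimum over $f$ completes the proof. ∎

## S.2 The lower bound

The next argument combines Assouad's method with finely interleaved nuisance functions, a device of Robins and Ritov (1997).

**Lemma S.3.** *For $J\ge2$, $a>0$ and every basis, $R_n(\Psi_J,a)\ge\Omega(J/n,a)/96$.*

*Proof.* Fix $Q$ and mixtures $\alpha_0,\alpha_1$ on $\mathcal P_Q$. Let $1/w$ be the corresponding denominator in $\Omega(J/n,a)$, and let $\Delta=\Delta(\alpha_0,\alpha_1)$. Use the constant pilot $Q$.

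*Cells.* By linear independence, the essential range of $x\mapsto(\phi_1(x),\dots,\phi_J(x))$ contains $J$ linearly independent vectors. The preimages $A_1,\dots,A_J$ of small balls around them are disjoint and have positive measure. If the balls are small enough, then for every $z\in[-1,1]^J$ some function in the span is within $a/4$ of $z_j$ on $A_j$, for all $j$.

On $A_j$ choose a probability measure $\mu_j\ll\mu$. Since it is nonatomic, there is a measurable map $U_j$ that is uniform on $[0,1)$ under $\mu_j$. Call the first $K=\lfloor J/2\rfloor$ cells active. Give each of them mass $w/J$, and divide the remaining mass equally among the other cells. Within $A_j$, let $X$ have law $\mu_j$. On inactive cells set $P_x=Q$.

*The prior.* For $z\in\{0,1\}$, let $\Gamma_z:[0,1)\to\mathcal P_Q$ be a step function that carries the uniform distribution to $\alpha_z$. Draw $\zeta$ uniformly from $\{0,1\}^K$. Fix an integer $D$, and split each active cell into $D$ subcells according to $l=\lfloor DU_j(x)\rfloor$. With independent uniform shifts $s_{jl}$, set

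$$P_x=\Gamma_{\zeta_j}\big(DU_j(x)+s_{jl}\bmod1\big).$$

For every realization, $P_X$ has distribution $\alpha_{\zeta_j}$ given $X\in A_j$. The active mass is at most $w/2$. Hence (2) holds, and $m^\star$ is within $a/\sqrt2$ of its cell means in $L_2$. Since $a/\sqrt2+a/4<a$, every realization lies in $\mathcal M(a)$.

*The risk.* Except with probability at most $(n+1)^2/D$, no two of the training and test covariates lie in the same active subcell. When there is no such coincidence, the units in active cells draw their conditional laws independently from the relevant $\alpha_{\zeta_j}$. We may assume that the estimator lies in $[-1,1]$, so the loss is bounded. Letting $D\to\infty$, it suffices to bound the Bayes risk in the experiment with independent draws.

In that experiment, changing one coordinate of $\zeta$ changes the law of one observation by squared Hellinger distance

$$(w/J)H^2(\bar\alpha_0,\bar\alpha_1)\le1/n.$$

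The two sample laws thus have Hellinger affinity at least $(1-1/(2n))^n\ge1/2$. The integral of the minimum of their densities is then at least $1/8$. For every real $y$,

$$\int(\theta-y)^2d\alpha_0+\int(\theta-y)^2d\alpha_1\ge\Delta/2.$$

So the Bayes risk at each active test point is at least $\frac12\cdot\frac18\cdot\frac\Delta2$. The active mass is $Kw/J\ge w/3$, which gives the bound $w\Delta/96$. Now take the supremum. ∎

For the histogram basis on $[0,1]$, take the $A_j$ to be its cells and the $\mu_j$ to be uniform. The covariate density is then at most 2.

## S.3 Proofs of Theorems 1 and 2 and Corollary 1

Write $\varepsilon=J/n$, $V=V(\varepsilon)$, $B=B(a)$ and $\Omega=\Omega(\varepsilon,a)$. We apply Theorem 3 with $\mathcal P_x=\mathcal P_{Q_x}$.

We first dispose of the case $\Omega<a^2/2$. For $P\in\mathcal P_Q$, take $\alpha=\alpha'$ uniform on $\{P,Q\}$, and let $v=\{\theta(P)-\theta(Q)\}^2/4$. The definition of $\Omega$ gives

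$$2v\le\Omega\{1+2v/a^2+\rho(P)\},$$

so $v\le\Omega\{1+\rho(P)\}$. By (2), the plug-in estimator $\theta(Q_x)$ has risk at most $8\Omega$. Therefore

$$\text{either}\quad R_n(\Psi_J,a)\le8\Omega\quad\text{or}\quad a^2\le2\Omega.\tag{E.7}$$

*Proof of Theorem 2.* The lower bound is Lemma S.3. For the upper bound, note that

$$(t-t')^2\le3\Delta(\alpha,\alpha')+3\int(\theta-t)^2d\alpha+3\int(\theta-t')^2d\alpha'.$$

Bound $\Delta$ by the definition of $\Omega$, and use $\operatorname{Var}_\alpha(\theta)\le\int(\theta-t)^2d\alpha$ and its analogue for $\alpha'$. This gives (S2) with

$$\lambda=3\Omega/\varepsilon,\qquad M=3(1+\Omega/a^2),\qquad b_x=3\Omega\{1+\rho(Q_x,\cdot)\}.$$

Theorem 3 bounds the risk by $C\{\Omega\log(2M)+a^2\}$, and (E.7) removes the last term. ∎

Under Assumption 1 the stronger condition (S1) is available, because of the following lemma.

**Lemma S.4.** *Under Assumption 1, for every mixture $\alpha$ on $\mathcal P_Q$ and every real $t$,*

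$$\{\theta(\bar\alpha)-t\}_+^2\le2B\{1+\bar\rho(\alpha)\}+2(1+B/a^2)\int(\theta-t)_+^2d\alpha.$$

*The same holds with $-\theta$ in place of $\theta$.*

*Proof.* We may assume that $\theta(\bar\alpha)>t$. Let $\alpha$ have atoms $P_i$ with weights $\alpha_i$, and put $P_i'=s_iP_i+(1-s_i)\bar\alpha$. If $\theta(P_i)\ge t$, take $s_i=1$. Otherwise use continuity to choose $s_i\in(0,1)$ with $\theta(P_i')=t$.

Let $\alpha^\circ$ give $P_i'$ the weight $r\alpha_i/s_i$, where $r=(\sum_i\alpha_i/s_i)^{-1}\le1$. Its pooled law is again $\bar\alpha$, because

$$\sum_i(\alpha_i/s_i)(P_i'-\bar\alpha)=\sum_i\alpha_i(P_i-\bar\alpha)=0.$$

Moreover,

$$\operatorname{Var}_{\alpha^\circ}(\theta)\le\int(\theta-t)^2d\alpha^\circ=r\int(\theta-t)_+^2d\alpha.$$

Convexity of $\rho$ gives $\bar\rho(\alpha^\circ)\le r\bar\rho(\alpha)+(1-r)\rho(\bar\alpha)\le\bar\rho(\alpha)$. Finally,

$$\{\theta(\bar\alpha)-t\}^2\le2\int\{\theta-\theta(\bar\alpha)\}^2d\alpha^\circ+2\int(\theta-t)^2d\alpha^\circ.$$

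Bound the first integral by the definition of $B$. Since $B$ is unchanged when $\theta$ changes sign, the last claim follows too. ∎

*Proof of Theorem 1.* Taking point masses in $\Omega$ gives $V\le\Omega$. Taking $\alpha'$ to be the point mass at $\bar\alpha$ gives $B\le2\Omega$, since $\rho(\bar\alpha)\le\bar\rho(\alpha)$. Conversely, splitting $\theta(P)-\theta(P')$ at $\theta(\bar\alpha)$ and $\theta(\bar\alpha')$ gives $\Omega\le3V+6B$. Thus $\Omega\asymp V+B$, and Lemma S.3 gives the lower bound.

For $t<t'$ we have

$$(t'-t)^2\le3\{\theta(\bar\alpha)-t\}_+^2+3\{\theta(\bar\alpha')-\theta(\bar\alpha)\}^2+3\{t'-\theta(\bar\alpha')\}_+^2.$$

Bound the outer terms by Lemma S.4 and the middle term by the definition of $V$. This proves (S1) with

$$\lambda=3V/\varepsilon,\qquad M=6(1+B/a^2),\qquad b_x=(3V+6B)\{1+\rho(Q_x,\cdot)\}.$$

Theorem 3 gives $R_n(\Psi_J,a)\lesssim V+B+a^2$, and (E.7) removes the last term. ∎

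*Proof of Corollary 1.* If $J>n$, the zero estimator suffices. Otherwise let $n'=\lceil n/J\rceil$ and $\tilde a^2=J/n+a^2+\beta^2$. Then $1/n'\le J/n\le2/n'$, so Lemma S.3 gives

$$\Omega(J/n,\tilde a)\le\Omega(2/n',\tilde a)\le96R_{n'}(\Psi_2,\tilde a)\le288K\tilde a^2.$$

Since $R_n(\Psi_J,a)\le R_n(\Psi_J,\tilde a)$, Theorem 2 completes the proof. ∎

## S.4 Proofs of Corollary 2 and Proposition 1

Under Assumption 2, constants may depend on $(\mathcal P,\theta)$.

*Proof of Corollary 2.* Assumption 1 holds, so it suffices to evaluate $V$ and $B$. On $\mathcal P$ we have $H(P,P')\asymp\|P-P'\|$. Since $\theta$ is Lipschitz and $\|P-Q\|^2\le\delta^2\{1+\rho(P)\}$,

$$V(\varepsilon)\lesssim\min(\varepsilon,\delta^2),\qquad B(a)\lesssim\delta^2.$$

Taylor's formula gives

$$\Big|\int\theta\,d\alpha-\theta(\bar\alpha)\Big|\lesssim\int\|P-\bar\alpha\|^2d\alpha\le\int\|P-Q\|^2d\alpha\le\delta^2\bar\rho(\alpha)^{1/2}.$$

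Hence $B(a)\lesssim a^2+\delta^4$.

Suppose that $\theta$ is flat. Splitting $v$ into parts parallel and orthogonal to $\nabla\theta$ shows that $|v^\top\nabla^2\theta\,v|\lesssim\|v\|\,|v^\top\nabla\theta|$ on $\mathcal P$. For $P,P'\in\mathcal P$, the function $h(s)=\theta\{P'+s(P-P')\}$ therefore satisfies $|h''|\le C_1|h'|$ for a constant $C_1>0$. By Grönwall's inequality,

$$\theta(P)-\theta(P')=w(P,P')\,\nabla\theta(P')^\top(P-P'),\qquad e^{-C_1}\le w\le e^{C_1}.\tag{E.8}$$

Take $P'=\bar\alpha$, divide by $w$, and integrate over $\alpha$. The right side integrates to zero. Thus $\theta(\bar\alpha)$ is an average of $\theta(P)$ with weights comparable to $\alpha$. It follows that $\int\{\theta-\theta(\bar\alpha)\}^2d\alpha\lesssim\operatorname{Var}_\alpha(\theta)$, and so $B(a)\lesssim a^2$.

For the lower bounds, take $Q$ in the relative interior of $\mathcal P$ and $c$ small. The pair $Q$, $Q+u\nabla\theta(Q)$ with $u=c\min(\sqrt\varepsilon,\delta)$ gives $V(\varepsilon)\gtrsim\min(\varepsilon,\delta^2)$. The uniform mixture on $Q\pm u\nabla\theta(Q)$ with $u=c\min(a,\delta)$ gives $B(a)\gtrsim\min(a^2,\delta^2)$.

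If $\theta$ is curved, then by continuity we can choose an interior $Q$ and $v\perp\nabla\theta(Q)$ with $\tau=v^\top\nabla^2\theta(Q)v\ne0$. By the implicit function theorem, the level set through $Q$ contains a curve

$$P^s=Q+sv+s^2z/2+o(s^2),\qquad z^\top\nabla\theta(Q)=-\tau.$$

The uniform mixture on $\{P^s,P^{-s}\}$ has $\operatorname{Var}_\alpha(\theta)=0$ and $\theta(\bar\alpha)-\theta(Q)=-\tau s^2/2+o(s^2)$. Taking $s=c\delta$ gives $B(a)\gtrsim\delta^4$. ∎

*Proof of Proposition 1.* The FW-Learner has the following form. Let $\Pi$ be the hat matrix of the training covariates together with the test point, and let $\Lambda$ be its diagonal part. The prediction at point $i$ from the responses at the other points is $[(\mathrm{Id}-\Lambda)(\Pi-\Lambda)y]_i$.

Both $\Pi$ and $\Lambda$ lie between $0$ and $\mathrm{Id}$, so this matrix has norm at most 1. By exchangeability, the FW-Learner applied to responses $g(X_i)$ has mean square at most $\mathbb Eg^2(X)$.

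We may assume that $(1-\gamma)n\ge1$. Let $K$ be the largest integer with $(1-\gamma)\gamma^{K-1}n\ge1$. Take disjoint subsamples of sizes

$$n_k=\lfloor(1-\gamma)\gamma^{K-k}n\rfloor,\qquad k=1,\dots,K.$$

Start from a constant $\widehat m_0\in\mathcal T$. Let $\widehat m_k$ be the FW-Learner on subsample $k$ with responses $\xi_{\widehat m_{k-1}(X)}(X,O)$, clipped to $\mathcal T$.

Given the earlier subsamples, write this response as $Y+g(X)$, where $\mathbb E[Y\mid X]=m^\star(X)$. Then $\mathbb E[Y^2\mid X]\le\sigma^2+1$ and $|g|\le\gamma|\widehat m_{k-1}-m^\star|+\beta$. The learner is linear in the responses before clipping. By (1), the root mean squared error $e_k$ of $\widehat m_k$ satisfies

$$e_k\le\sqrt{2(\sigma^2+1)J/n_k}+a+\|\beta\|_2+\gamma e_{k-1}.$$

Iterate, using $n_k\ge(1-\gamma)\gamma^{K-k}n/2$, $e_0\le2$ and $\gamma^K<1/\{(1-\gamma)n\}$. This proves the first claim.

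Now let Assumption 2 hold, and let $\mathbf e_O$ be the indicator vector of $O$. The plug-in has risk $\lesssim\delta^2$. The pseudo-outcome

$$\theta(Q_x)+\nabla\theta(Q_x)^\top(\mathbf e_O-Q_x)$$

is bounded and has $\mathbb E\beta^2\lesssim\delta^4$, which settles the curved case.

In the flat case let $\mathcal T=\theta(\mathcal P)$. By (E.8), $\theta$ is strictly monotone along a segment from a minimizer to a maximizer. Let $P^t$ be the point of that segment with $\theta(P^t)=t$, and put

$$\xi_t=t+e^{-C_1}\nabla\theta(P^t)^\top(\mathbf e_O-P^t).$$

By (E.8), $\mathbb E_P\xi_t-\theta(P)=\{t-\theta(P)\}(1-e^{-C_1}/w)$. The hypothesis therefore holds with $\gamma=1-e^{-2C_1}$ and $\beta=0$. ∎

## S.5 Proof of Corollary 3

Pooling laws mixes the outcome distributions within each arm, and the median of a mixture lies between the medians of its components. For distribution functions $F,F'$ in the model, the medians satisfy $|q-q'|\le2\|F-F'\|_\infty$. Hence Assumption 1 holds for complete data.

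The current status law is a linear and one-to-one image of the complete data law. So Assumption 1 holds there too, and $B$ is the same in the two cases. In the lower bounds below, $Q$ has $P(A=1)=1/2$ and uniform outcomes in both arms.

*The term $V$ with complete data.* In each arm $\|F-F'\|_\infty\lesssim H(P,P')$, so $V(\varepsilon)\lesssim\varepsilon$. Change the treated density of $Q$ to $1-u$ on $[0,1/2]$ and $1+u$ on $(1/2,1]$. Taking $u=\sqrt\varepsilon/2$ gives $V(\varepsilon)\gtrsim\varepsilon$.

*The term $V$ with current status data.* The observed densities are bounded and the arm probabilities are at least $1/4$. So in each arm $H^2(P,P')\gtrsim\int(F-F')^2$. Between the two medians we have $|F-F'|\ge|q-q'|/2$, and hence $H^2\gtrsim|q-q'|^3$. This gives $V(\varepsilon)\lesssim\varepsilon^{2/3}$.

For the converse, change the treated distribution function of $Q$ to $y-(u-|y-\tfrac12|/2)_+$, with $u=\varepsilon^{1/3}/8$. The median moves by $2u/3$, while $H^2\lesssim u^3$. Thus $V(\varepsilon)\gtrsim\varepsilon^{2/3}$.

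*Upper bound on $B$.* Let $\theta$ have mean $t$ and variance $v$ under a mixture $\alpha$ on $\mathcal P_Q$. The treated arm of $\bar\alpha$ mixes the treated arms of the components, with weights at most three times those of $\alpha$. Take $u>0$ with $u^3\ge6v$, and suppose that $u\le1$.

The components with $\theta>t+u$ have total weight at most $3v/u^2\le u/2$. Every other component has $q_1\le y-u$, where $y=t+2u+q_0(Q)+\delta$. If $y\le1$, the pooled treated distribution function at $y$ is therefore at least

$$(1-u/2)(1+u)/2\ge1/2.$$

So $q_1(\bar\alpha)\le y$, which is also true if $y>1$. Since $q_0(\bar\alpha)\ge q_0(Q)-\delta$, we get $\theta(\bar\alpha)\le t+2u+2\delta$. This bound is trivial for $u>1$.

The symmetric argument gives $|\theta(\bar\alpha)-t|\lesssim v^{1/3}+\delta$. Since $v\le1$ and $v^{2/3}\le a^{4/3}(1+v/a^2)$, it follows that $B(a)\lesssim a^{4/3}+\delta^2$.

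*Lower bound on $B$.* Let $p=a^{2/3}/4$. Obtain $P$ from $Q$ by replacing the treated outcome law with the equal mixture of the uniform laws on $[0,1]$ and on $[\frac12+p,\frac12+2p]$. Then $0<\theta(P)\le2p$.

Let $\alpha$ put mass $p$ on $P$ and mass $1-p$ on $Q$. Then $\operatorname{Var}_\alpha(\theta)\le4p^3\le a^2$, while

$$\theta(\bar\alpha)=\frac1{2-p}-\frac12\ge\frac p4.$$

Since $\theta(Q)=0$, this gives $B(a)\gtrsim a^{4/3}$.

Finally, let $F^\pm(y)=y\mp\delta$ on $[1/4,3/4]$, extended linearly to the endpoints $F^\pm(0)=0$ and $F^\pm(1)=1$. Let $P^\pm$ have outcome law $F^\pm$ in both arms, with treatment probability $3/4$ under $P^+$ and $1/4$ under $P^-$. Both laws belong to $\mathcal P_Q$ and have $\theta=0$. Their equal mixture has $q_1=(1+\delta)/2$ and $q_0=(1-\delta)/2$, so $B(a)\ge\delta^2$.

Theorem 1 now gives both rates. ∎
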